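\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Gc}{\mathcal{G}^{C}}
\newcommand{\Gcan}{\mathcal{G}_{\mathrm{can}}}
\newcommand{\Gu}{\mathcal{G}_{\mathrm{u}}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\Root}{\mathrm{Root}}
\newcommand{\Do}{\mathrm{do}}

\title{Cluster-DAGs with cycles:\\ a short proof of the causal calculus}
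\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cluster-DAG describes causal relations between groups of variables, and it may have cycles even though the diagram on the variables has none. Yvernes, Devijver, Ribeiro, Clausel and Gaussier found a graphical criterion that decides whether a rule of do-calculus applies in every diagram compatible with such a graph. We give a short proof that their criterion, unchanged, is sound and atomically complete. Each of the three rules fails exactly when two sets are joined by a path inside a set of ancestors. A minimal subgraph carrying such a path is automatically one of the structures that the criterion asks for. A single topological order then settles every question of compatibility. The same description of failure gives a short proof that three variables per cluster suffice.
\end{abstract}

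\section{Introduction}

The do-calculus of \citet{pearl1995} rewrites interventional distributions by three rules, each licensed by a d-separation in a causal diagram. In applications one often knows how groups of variables act on each other without knowing the diagram itself. A rule can then be used safely if it is licensed in all the diagrams that agree with this partial knowledge.

Cluster-DAGs (C-DAGs) were introduced for this purpose by \citet{anand2023}, who required the graph on the clusters to be acyclic. \citet{ferreira2025} allowed cycles, and proved completeness when the cluster sizes are unknown or when every cluster of size one is alone in its strongly connected component. Developing a note of \citet{yvernes2025note}, \citet{yvernes2025} treated arbitrary clusterings with known sizes. They obtained a sound and atomically complete calculus, and showed that clusters can be cut down to three variables. That reduction has since been used in causal discovery \citep{li2026}.

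This paper is about the proof in \citet{yvernes2025}, the only one we know in that generality. Their criterion asks for a \emph{structure of interest}, a subgraph subject to degree conditions. They build it from an active path by attaching directed paths one at a time. An attachment can break the degree conditions, and repairing them takes a nested case analysis (their Lemma~1). A second series of results moves arrows within clusters to control compatibility, and Rule~3 has its own proofs of soundness and completeness.

We avoid the construction, and with it the repairs. We first express the failure of a rule by a condition that does not mention colliders and is preserved when edges are added. We then take a minimal subgraph satisfying this condition. The ingredients have classical sources. For plain d-separation in a DAG, the condition is the pruning test of \citet[Theorem~4.1]{darwiche2009}, a relative of the ancestral criterion of \citet{lauritzen1990}. Its form for Rule~3 reflects Pearl's formulation of that rule with intervention variables. Passing to a sparse subgraph that retains a d-connection is familiar from completeness proofs for d-separation \citep{geiger1990,meek1995}. We prove every graphical fact that we need, and quote only the validity of Pearl's rules.

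The contributions are as follows.
\begin{enumerate}
\item We describe the failure of all three rules by one path condition (Lemma~\ref{lem:anchor}).
\item We show that minimality alone forces the degree conditions (Lemma~\ref{lem:minimal}). This is the main simplification.
\item With one observation on topological orders (Lemma~\ref{lem:order}), we deduce soundness and atomic completeness together (Theorem~\ref{th:main}).
\item We prove the reduction to three variables by naming the three variables to keep (Theorem~\ref{th:three}).
\end{enumerate}

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:calculus} treats the calculus and Section~\ref{sec:three} the reduction. Section~\ref{sec:discussion} compares the proofs and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Graphs.}
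Graphs are finite and have directed and bidirected edges. An ADMG is such a graph without loops or directed cycles. A path repeats no vertex and may traverse its edges in either direction. An $\cX$--$\cY$ path has one end in $\cX$ and the other in $\cY$. The set $\Anc(\cA,\cG)$ of ancestors of $\cA$ includes $\cA$. As in \citet{yvernes2025}, a \emph{root} is a vertex with no child, and $\Root(\cG)$ is the set of roots. In an ADMG, every vertex is an ancestor of a root.

A \emph{collider} of a path is an interior vertex at which both edges have an arrowhead. A path of $\cG$ is \emph{active} given $\cS$ if its colliders lie in $\Anc(\cS,\cG)$ and its other vertices lie outside $\cS$. Two sets are \emph{d-connected} given $\cS$ if an active path joins them. The graph $\cG_{\overline{\cA}\,\underline{\cB}}$ is obtained by deleting the edges with an arrowhead in $\cA$ and the directed edges leaving $\cB$.

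\paragraph{Structural causal models.}
Throughout, $\cW,\cX,\cY,\cZ$ are pairwise disjoint sets of vertices, and $\cS=\cW\cup\cZ$. For an ADMG $\cG$, put $\cX(\cZ)=\cX\setminus\Anc(\cZ,\cG_{\overline{\cW}})$ and
\[
\cG^{(1)}=\cG_{\overline{\cW}},\qquad
\cG^{(2)}=\cG_{\overline{\cW}\,\underline{\cX}},\qquad
\cG^{(3)}=\cG_{\overline{\cW\cup\cX(\cZ)}}.
\]
We say that \emph{Rule $i$ fails in $\cG$} if $\cX$ and $\cY$ are d-connected given $\cS$ in $\cG^{(i)}$. Pearl's theorem \citep[Theorem~3.4.1]{pearl2009} states that if Rule $i$ does not fail in $\cG$, then every structural causal model (SCM) with diagram $\cG$ satisfies the $i$th of the equalities
\begin{align}
P(\mathbf y\mid \Do(\mathbf w),\mathbf x,\mathbf z)&=P(\mathbf y\mid \Do(\mathbf w),\mathbf z),\tag{R1}\\
P(\mathbf y\mid \Do(\mathbf w),\Do(\mathbf x),\mathbf z)&=P(\mathbf y\mid \Do(\mathbf w),\mathbf x,\mathbf z),\tag{R2}\\
P(\mathbf y\mid \Do(\mathbf w),\Do(\mathbf x),\mathbf z)&=P(\mathbf y\mid \Do(\mathbf w),\mathbf z).\tag{R3}
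\end{align}
These are read with the usual positivity conventions for conditional densities. Everything else in the paper is graphical.

\paragraph{Cluster-DAGs.}
The variables, also called micro-variables, are partitioned into clusters. A cluster $V$ has elements $V_1,\dots,V_{\#V}$.

\begin{definition}
Let $\Gc$ be a graph on the clusters, with loops and cycles allowed. An edge $u\to v$ (or $u\leftrightarrow v$) between distinct variables $u\in U$ and $v\in V$ is \emph{permitted} if $U\to V$ (respectively $U\leftrightarrow V$) is an edge of $\Gc$. It then \emph{realizes} that edge. An ADMG on the variables is \emph{compatible} with $\Gc$ if all its edges are permitted and every edge of $\Gc$ is realized in it. We call $\Gc$ a \emph{C-DAG} if it has a compatible graph.
\end{definition}

Whenever a C-DAG is given, $\cW,\cX,\cY,\cZ$ are unions of clusters. Renaming variables within clusters therefore affects neither compatibility nor the failure of a rule.

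\section{The Calculus from Three Lemmas}
\label{sec:calculus}

The first two lemmas concern a single ADMG. Clusters enter only in the third.

\subsection{Anchored paths and structures of interest}

\begin{definition}
Let $\cR$ be a set of vertices of an ADMG $\cK$. An \emph{$\cR$-anchored path} of $\cK$ is an $\cX$--$\cY$ path all of whose vertices lie in $\Anc(\cR,\cK)$.
\end{definition}

To each rule we attach a \emph{cut graph} $\cG^{[i]}$ and a \emph{target set} $\cR_i$:
\begin{center}
\begin{tabular}{cll}
\toprule
Rule & Cut graph $\cG^{[i]}$ & Target set $\cR_i$\\
\midrule
1 & $\cG_{\overline{\cW}\,\underline{\cS}}$ & $\cS\cup\cX\cup\cY$\\[3pt]
2 & $\cG_{\overline{\cW}\,\underline{\cS\cup\cX}}$ & $\cS\cup\cX\cup\cY$\\[3pt]
3 & $\cG_{\overline{\cW}\,\underline{\cS}}$ & $\cS\cup\cY$\\
\bottomrule
\end{tabular}
\end{center}
Whether an edge is cut depends only on its type and on which of the four sets contain its ends. In contrast, the edges missing from $\cG^{(3)}$ depend on ancestral relations in $\cG$.

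\begin{lemma}[One condition for three rules]
\label{lem:anchor}
Rule $i$ fails in an ADMG $\cG$ if and only if $\cG^{[i]}$ has an $\cR_i$-anchored path.
\end{lemma}

The criterion of \citet{yvernes2025} is phrased in terms of the following subgraphs.

\begin{definition}[\citealp{yvernes2025}]
A \emph{structure of interest} is a connected ADMG $\sigma$ in which every vertex with more than one outgoing edge has exactly two, and has no incoming edge, directed or bidirected. It \emph{connects $\cX$ and $\cY$ under $\cS$} if it meets both $\cX$ and $\cY$, its roots lie in $\cS\cup\cX\cup\cY$, and each of its vertices in $\cS$ is a root.
\end{definition}

The last requirement just says that no directed edge of $\sigma$ leaves $\cS$, which is automatic in a cut graph.

\begin{lemma}[Minimality gives the degree conditions]
\label{lem:minimal}
An ADMG has an $\cR$-anchored path if and only if it contains a structure of interest that meets $\cX$ and $\cY$ and has all its roots in $\cR$.
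\end{lemma}

The point is that deleting an outgoing edge of a vertex with several children creates no root. In a minimal subgraph, such an edge must therefore lie on every $\cX$--$\cY$ path. Taking $i=1$ and $\cW=\emptyset$ in the two lemmas gives Theorem~1 of \citet{yvernes2025}.

\begin{corollary}
\label{cor:dsep}
In an ADMG, $\cX$ and $\cY$ are d-connected given $\cZ$ if and only if some structure of interest in the graph connects them under $\cZ$.
\end{corollary}

\begin{example}
Take the path $X\to C\leftrightarrow D\leftarrow F\to Y$ together with the edge $C\to F$, and condition on $D$. The path is active. Attaching $C\to F\to D$ to its collider $C$ violates the degree condition at $F$. Deleting the off-path edge at $F$, as proposed in \citet{yvernes2025note}, turns $C$ into a forbidden root. The path itself has to change, and minimality sees to this: the minimal subgraph is $X\to C\to F\to Y$.
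\end{example}

\subsection{Canonical, unfolded and saturated graphs}

\begin{definition}[\citealp{yvernes2025}]
The \emph{canonical graph} $\Gcan$ of a C-DAG $\Gc$ has the variables as vertices and the following edges:
\begin{itemize}
\item all permitted bidirected edges;
\item $V_a\to V_b$ for all $a<b$, for each loop $V\to V$ of $\Gc$;
\item $U_1\to V_{\#V}$, for each edge $U\to V$ of $\Gc$ with $U\ne V$.
\end{itemize}
The \emph{unfolded graph} $\Gu$ is obtained from $\Gcan$ by adding every permitted directed edge $e$ for which $\Gcan\cup\{e\}$ is acyclic.
\end{definition}

We compare both with a third graph. Given a total order $<$ on the variables, the \emph{saturated graph} $\cG_<$ consists of all permitted bidirected edges and all permitted edges $u\to v$ with $u<v$. It is acyclic by construction.

\begin{lemma}[One topological order]
\label{lem:order}
Let $\cG$ be compatible with $\Gc$, let $<$ be a topological order of $\cG$, and rename the variables so that $V_1<\dots<V_{\#V}$ in each cluster. Then
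\[
\cG\cup\Gcan\ \subseteq\ \cG_<\ \subseteq\ \Gu .
\]
Moreover, every acyclic graph between $\Gcan$ and $\Gu$ is compatible with $\Gc$.
\end{lemma}

\subsection{Soundness and atomic completeness}

\begin{definition}
\label{def:witness}
A \emph{witness against Rule $i$} is a structure of interest $\sigma$ such that:
\begin{itemize}
\item $\sigma\subseteq(\Gu)_{\overline{\cW}}$ if $i\in\{1,3\}$, and $\sigma\subseteq(\Gu)_{\overline{\cW}\,\underline{\cX}}$ if $i=2$;
\item $\sigma$ connects $\cX$ and $\cY$ under $\cW\cup\cZ$;
\item $\Gcan\cup\sigma$ is acyclic;
\item if $i=3$, then $\Root(\sigma)\subseteq\cW\cup\cZ\cup\cY$.
\end{itemize}
\end{definition}

The calculus of \citet{yvernes2025} allows Rule $i$ precisely when there is no such witness. The next statement comprises their Theorems~2 and~3.

\begin{theorem}[Calculus]
\label{th:main}
Let $\Gc$ be a C-DAG, let $\cW,\cX,\cY,\cZ$ be pairwise disjoint unions of clusters, and let $i\in\{1,2,3\}$.
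\begin{enumerate}
\item \emph{Soundness.} If there is no witness against Rule $i$, then Rule $i$ fails in no compatible graph. Hence \textup{(R$i$)} holds in every SCM whose diagram is compatible with $\Gc$.
\item \emph{Atomic completeness.} If $\sigma$ is a witness against Rule $i$, then $\Gcan\cup\sigma$ is a compatible graph in which Rule $i$ fails.
\end{enumerate}
\end{theorem}

\begin{example}
Let $\Gc$ be the cycle $X\to B\to Y\to X$, with $\#X=\#Y=1$ and $\#B=3$, and let $\cW=\cZ=\emptyset$. The edges of $\Gcan$ form the path $B_1\to Y\to X\to B_3$, and $\Gu$ adds $X\to B_2\to Y$. Since $\cR_3=\{Y\}$, a witness against Rule~3 would contain a directed path from $X$ to $Y$. Such a path exists in $\Gu$, but it closes a cycle with the canonical edge $Y\to X$. So there is no witness, and $P(\mathbf y\mid\Do(\mathbf x))=P(\mathbf y)$.
\end{example}

\section{Cluster Size: Three Variables Are Enough}
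\label{sec:three}

Let $\Gc_{\le3}$ have the same clusters and edges as $\Gc$, with each size $\#V$ replaced by $\min(\#V,3)$. The sets $\cW,\cX,\cY,\cZ$ denote the same collections of clusters in both graphs. The following is Theorem~4 of \citet{yvernes2025}.

\begin{theorem}[Reduction]
\label{th:three}
For each $i\in\{1,2,3\}$, Rule $i$ fails in some graph compatible with $\Gc$ if and only if it fails in some graph compatible with $\Gc_{\le3}$.
\end{theorem}

The proof saturates a graph in which the rule fails and takes an induced subgraph. In each cluster it keeps the first variable, the last variable, and the last ancestor of $\cR_i$ in the cut graph. The first two ensure compatibility, and the first and third carry an anchored path. Structures of interest play no part.

\section{Discussion}
\label{sec:discussion}

\paragraph{What has been removed.}
Lemma~\ref{lem:minimal} takes the place of the attachment lemma of \citet{yvernes2025} and of its repeated use, both for d-connection and for Rule~3. Lemma~\ref{lem:order} replaces their results on moving arrows and their separate analysis of cycles in $\Gcan$. In the reduction theorem, they modify a structure cluster by cluster and restore its degree conditions after each change. An anchored path has no such conditions, so all clusters can be handled at once.

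\paragraph{What has been kept.}
The definitions of the criterion and both theorems are theirs, as is the use of a topological order to move tails earlier and arrowheads later. Two steps in our proof of Lemma~\ref{lem:anchor} also have counterparts in their work: rerouting a path at a collider, and falling back on a directed path for Rule~3.

\paragraph{Two by-products.}
The proof of atomic completeness never uses the degree conditions. The criterion is therefore unchanged if a witness is allowed to be any connected subgraph with the four properties of Definition~\ref{def:witness}. Also, the proof of Theorem~\ref{th:main} can be run with Corollary~\ref{cor:dsep} applied to $\cG_{\overline{\cA}\,\underline{\cB}}$, for any unions of clusters $\cA$ and $\cB$. This gives their criterion for d-separation under cluster mutilations.

\section{Conclusion}
\label{sec:conclusion}

The calculus for C-DAGs with cycles follows from three elementary choices: a path with the fewest colliders, a minimal subgraph, and a topological order. The reduction to three variables needs only the first and the last. As in the original theorem, completeness is atomic: it concerns the graphical premise of one rule at a time. We have not addressed whether every identifiable cluster effect can be derived by chaining these rules.

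\begin{thebibliography}{99}

\bibitem[Anand et~al.(2023)]{anand2023}
Anand, T.~V., Ribeiro, A.~H., Tian, J., and Bareinboim, E. (2023).
Causal effect identification in cluster DAGs.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, volume~37.

\bibitem[Darwiche(2009)]{darwiche2009}
Darwiche, A. (2009).
\emph{Modeling and Reasoning with Bayesian Networks}. Cambridge University Press.

\bibitem[Ferreira and Assaad(2025)]{ferreira2025}
Ferreira, S. and Assaad, C.~K. (2025).
Identifying macro causal effects in a C-DMG over ADMGs. arXiv:2504.01551.

\bibitem[Geiger and Pearl(1990)]{geiger1990}
Geiger, D. and Pearl, J. (1990).
On the logic of causal models.
In \emph{Uncertainty in Artificial Intelligence 4}. North-Holland.

\bibitem[Lauritzen et~al.(1990)]{lauritzen1990}
Lauritzen, S.~L., Dawid, A.~P., Larsen, B.~N., and Leimer, H.-G. (1990).
Independence properties of directed Markov fields. \emph{Networks}, 20(5):491--505.

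\bibitem[Li(2026)]{li2026}
Li, Z. (2026).
From local to cluster: a unified framework for causal discovery with latent variables. arXiv:2604.22416.

\bibitem[Meek(1995)]{meek1995}
Meek, C. (1995).
Strong completeness and faithfulness in Bayesian networks.
In \emph{Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Pearl(1995)]{pearl1995}
Pearl, J. (1995).
Causal diagrams for empirical research. \emph{Biometrika}, 82(4):669--688.

\bibitem[Pearl(2009)]{pearl2009}
Pearl, J. (2009).
\emph{Causality: Models, Reasoning, and Inference}, second edition. Cambridge University Press.

\bibitem[Yvernes(2025)]{yvernes2025note}
Yvernes, C. (2025).
Note on the identification of total effect in Cluster-DAGs with cycles. arXiv:2504.07921.

\bibitem[Yvernes et~al.(2025)]{yvernes2025}
Yvernes, C., Devijver, E., Ribeiro, A.~H., Clausel, M., and Gaussier, E. (2025).
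Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering.
In \emph{Advances in Neural Information Processing Systems}. arXiv:2511.01396.

\end{thebibliography}

\appendix

\section{Summary of Notation}

\begin{tabular}{ll}
$\cS$ & the conditioning set $\cW\cup\cZ$\\
$\cX(\cZ)$ & the vertices of $\cX$ that are not ancestors of $\cZ$ in $\cG_{\overline{\cW}}$\\
$\cG^{(i)}$ & the graph in which Pearl's Rule $i$ tests d-separation\\
$\cG^{[i]}$, $\cR_i$ & the cut graph and the target set of Rule $i$\\
$\Gcan$, $\Gu$, $\cG_<$ & the canonical, unfolded and saturated graphs
\end{tabular}

\section{Technical Appendix}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:anchor}}

Let $\cK=\cG_{\overline{\cW}\,\underline{\cX}}$ if $i=2$, and $\cK=\cG_{\overline{\cW}}$ otherwise. Then $\cG^{(i)}\subseteq\cK$, with equality for $i=1,2$, and the cut graph is $\cH=\cK_{\underline{\cS}}$. Ancestors are taken in $\cH$. The set $\cS$ has the same ancestors in $\cK$ as in $\cH$, since a directed path can be stopped at its first vertex in $\cS$.

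($\Rightarrow$) Let $\pi$ be an active $\cX$--$\cY$ path of $\cG^{(i)}$. Its vertices in $\cS$ are colliders, so $\pi\subseteq\cH$. It suffices to show that the roots of $\pi$ are ancestors of $\cR_i$. Colliders are ancestors of $\cS\subseteq\cR_i$. Any other root is an end of $\pi$ carrying an arrowhead, and lies in $\cR_i$ unless $i=3$ and it is in $\cX$. In that case the arrowhead shows that it is not in $\cX(\cZ)$, so it is an ancestor of $\cS$.

($\Leftarrow$) Take an $\cR_i$-anchored path $\pi$ of $\cH$ with the fewest colliders. Suppose that a collider $c$ is not an ancestor of $\cS$. Then a directed path $\rho$ of $\cH$ leads from $c$ to $\cR_i\setminus\cS\subseteq\cX\cup\cY$. Say that it ends in $\cY$; the other case is symmetric. Follow $\pi$ from its end in $\cX$ to the first vertex $t$ that lies on $\rho$, and then follow $\rho$. This is again an $\cR_i$-anchored path. It has no collider from $t$ onwards, and $t$ comes no later than $c$ on $\pi$, so it has fewer colliders, a contradiction.

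Thus every collider of $\pi$ is an ancestor of $\cS$. Every other vertex is an end or has an outgoing edge in $\cH$, so lies outside $\cS$. Hence $\pi$ is active in $\cH\subseteq\cK$, which settles $i=1,2$.

Let $i=3$. If no vertex of $\cX(\cZ)$ is an ancestor of $\cR_3$, then $\pi$ and the directed paths from its colliders to $\cS$ avoid $\cX(\cZ)$, and so $\pi$ is active in $\cG^{(3)}$. Otherwise, a directed path of $\cH$ leads from $\cX(\cZ)$ to $\cR_3$. It cannot end in $\cZ$, by the definition of $\cX(\cZ)$, nor in $\cW$, which receives no arrowhead. So it ends in $\cY$. From its last vertex in $\cX$ onwards, it has no arrowhead in $\cX$, no collider and no vertex in $\cS$. That part is an active path of $\cG^{(3)}$. \qed

\subsection{Proof of Lemma~\ref{lem:minimal}}

($\Leftarrow$) The structure is connected, so it contains an $\cX$--$\cY$ path. Each vertex of this path is an ancestor of a root of the structure, hence of $\cR$.

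($\Rightarrow$) Let $\sigma$ be minimal under inclusion among the subgraphs that have an $\cR$-anchored path, ancestors being taken in the subgraph. Let $\pi$ be such a path of $\sigma$. By minimality, $\sigma$ is the union of $\pi$ and of directed paths from vertices of $\pi$ to $\cR$. So $\sigma$ is connected, meets $\cX$ and $\cY$, and has its roots in $\cR$.

Let $v$ have at least two outgoing edges in $\sigma$. Deleting one of them creates no root, so all vertices remain ancestors of $\cR$. By minimality, no $\cX$--$\cY$ path survives the deletion. Therefore \emph{every $\cX$--$\cY$ path of $\sigma$ uses every outgoing edge of $v$}. A path has at most two edges at $v$. So $v$ lies on $\pi$, it has exactly two outgoing edges, and no $\cX$--$\cY$ path of $\sigma$ uses an edge with an arrowhead at $v$.

Suppose that $\sigma$ has an edge $e$ with an arrowhead at $v$. As $e$ is not on $\pi$, it lies on a directed path starting from $\pi$. Let $p$ be the last vertex of $\pi$ that this directed path visits before $v$. Replacing the part of $\pi$ between $p$ and $v$ by the directed path from $p$ to $v$ gives an $\cX$--$\cY$ path that uses $e$, a contradiction. Hence $\sigma$ is a structure of interest. \qed

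\subsection{Proof of Lemma~\ref{lem:order}}

Clearly $\cG\subseteq\cG_<$. Each edge $U\to V$ of $\Gc$, loops included, is realized in $\cG$ by some $U_a\to V_b$, so
\begin{equation}
\label{eq:forward}
U_1\le U_a<V_b\le V_{\#V}.
\end{equation}
Thus all directed edges of $\Gcan$ go forward in the order, and $\Gcan\subseteq\cG_<$. Since $\cG_<$ is acyclic, so is $\Gcan\cup\{e\}$ for each edge $e$ of $\cG_<$. This gives $\cG_<\subseteq\Gu$.

Finally, every edge of $\Gu$ is permitted, and $\Gcan$ realizes every edge of $\Gc$: it contains $U_1\to V_{\#V}$ for each $U\to V$, and all bidirected edges of $\cG$. So an acyclic graph between $\Gcan$ and $\Gu$ is compatible. \qed

\subsection{Proof of Theorem~\ref{th:main}}

In our notation, Definition~\ref{def:witness} says that a witness is a structure of interest $\sigma\subseteq(\Gu)^{[i]}$ that meets $\cX$ and $\cY$, has its roots in $\cR_i$, and makes $\Gcan\cup\sigma$ acyclic.

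\emph{Soundness.} Suppose that Rule $i$ fails in a compatible graph $\cG$, and rename its variables as in Lemma~\ref{lem:order}. By Lemmas~\ref{lem:anchor} and~\ref{lem:minimal}, $\cG^{[i]}$ contains a structure of interest $\sigma$ that meets $\cX$ and $\cY$ and has its roots in $\cR_i$. By Lemma~\ref{lem:order}, $\sigma\subseteq(\Gu)^{[i]}$, and $\Gcan\cup\sigma\subseteq\cG_<$ is acyclic. So $\sigma$ is a witness. If there is no witness, Rule $i$ therefore fails in no compatible graph, and (R$i$) follows from Pearl's theorem.

\emph{Atomic completeness.} Let $\sigma$ be a witness. By Lemma~\ref{lem:order}, $\cG=\Gcan\cup\sigma$ is compatible. No edge of $\sigma$ is cut, so $\sigma\subseteq\cG^{[i]}$. By Lemmas~\ref{lem:minimal} and~\ref{lem:anchor}, Rule $i$ fails in $\cG$. \qed

\subsection{Proof of Theorem~\ref{th:three}}

If Rule $i$ fails in a graph compatible with $\Gc_{\le3}$, adding isolated vertices gives a graph compatible with $\Gc$ in which it still fails.

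Conversely, let Rule $i$ fail in a graph $\cG$ compatible with $\Gc$. Take $\cG_<$ as in Lemma~\ref{lem:order}, and put $\cH=(\cG_<)^{[i]}$ and $\cA=\Anc(\cR_i,\cH)$. By Lemma~\ref{lem:anchor}, $\cH\supseteq\cG^{[i]}$ has an $\cR_i$-anchored path $\pi$. Passing to a subpath, we may assume that no interior vertex of $\pi$ lies in $\cX\cup\cY$.

For each cluster $V$ that meets $\cA$, let $V_*$ be the last vertex of $V\cap\cA$. In each cluster keep $\min(\#V,3)$ vertices, among them $V_1$, $V_{\#V}$ and, when defined, $V_*$. Let $\cG'$ be the subgraph of $\cG_<$ induced by the kept vertices. It realizes each edge $U\to V$ by $U_1\to V_{\#V}$, thanks to \eqref{eq:forward}, and each edge $U\leftrightarrow V$ by $U_1\leftrightarrow V_{\#V}$. (A cluster with a loop has at least two vertices.) So $\cG'$ is compatible with $\Gc_{\le3}$. Put $\cH'=(\cG')^{[i]}$ and $\cA'=\Anc(\cR_i,\cH')$.

Being permitted and being cut depend only on the type of an edge and the clusters of its ends. Consequently,
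\begin{equation}
\label{eq:shift}
\text{if $u\to v$ is in $\cH$, with $u\in U$ and $v\in V\cap\cA$, then $u'\to V_*$ is in $\cH$ for all $u'\in U$ with $u'\le u$.}
\end{equation}
If $V$ meets $\cA$ and is disjoint from $\cR_i$, then $V_*$ has a child in $\cA$, in a cluster $C$ say. By \eqref{eq:shift}, $\cH'$ contains
\begin{equation}
\label{eq:join}
V_1\to C_*\leftarrow V_* .
\end{equation}
By acyclicity, following the edges $V_*\to C_*$ eventually leads to $\cR_i$. So every $V_*$ lies in $\cA'$, and so do all the vertices in \eqref{eq:join}.

Now replace each edge of $\pi$ with ends $u\in U$ and $v\in V$. Replace $u\to v$ by $U_1\to V_*$, using \eqref{eq:shift}. Replace $u\leftrightarrow v$ by $U_*\leftrightarrow V_*$, or by the single vertex $V_*$ if $U=V$. All these pieces lie in $\cH'$ and have their vertices in $\cA'$. Consider an interior vertex $v\in V$ of $\pi$. If $V\subseteq\cS$, both edges of $\pi$ at $v$ have an arrowhead there, so the two pieces meet at $V_*$. Otherwise $V$ is disjoint from $\cR_i$, each piece ends at $V_1$ or $V_*$, and \eqref{eq:join} joins these two vertices.

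We obtain a walk of $\cH'$ from $\cX$ to $\cY$ inside $\cA'$, and hence an $\cR_i$-anchored path. By Lemma~\ref{lem:anchor}, Rule $i$ fails in $\cG'$. \qed

\end{document}
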